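# Resampling and Antithetic Cancellation in Unbiased Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Antithetic multilevel particle filters for partially observed diffusions propagate three clouds of particles: a fine one with time step $\Delta$, its antithetic twin, and a coarse one. We ask which resampling rules preserve the cancellation between the two fine clouds. For non-commutative noise and a fixed number $N\ge2$ of particles, no coupling of three multinomial resampling steps does so. The mean square error (MSE) of a level difference is at least of order $\Delta^{1/2}$. This disproves a conjecture of Jasra, Maama and Ombao, and their unbiased estimator has infinite variance under its recommended tuning. For their algorithm with independent residuals, the variance has exact order $\Delta^{1/2}/N$. We then give a linear-cost rule that pools the two fine clouds. It attains the conjectured order $\Delta/N$ in every dimension, and yields an unbiased filter with MSE $\mathcal O(\epsilon^2)$ at cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ in probability.

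## 1 Introduction

Let the signal be the $\mathbb R^d$-valued solution of
$$dX_t=\alpha(X_t)dt+\beta(X_t)dW_t,\qquad X_0=x_0,\tag{1.1}$$
driven by a $d$-dimensional Brownian motion. It is seen through noisy measurements at integer times, and one wants the law of $X_k$ given the first $k$ of them.

Particle filters for this problem run on a grid of step $\Delta_l=2^{-l}$. Multilevel Monte Carlo [7] lowers the cost of the discretization, and randomization [16, 19] removes its bias. Both depend on the variance of the difference between consecutive levels. For non-constant $\beta$, the multilevel particle filter of [10] has variance $\mathcal O(\Delta_l^{1/2}/N)$, and cost $\mathcal O(\epsilon^{-2.5})$ for an MSE of $\mathcal O(\epsilon^2)$. The unbiased filter of [11] is built on it.

Without observations, Giles and Szpruch [8] improve the rate by adding an antithetic twin of the fine path. Each fine path is within $\mathcal O(\Delta_l^{1/2})$ of the coarse path, but their average is within $\mathcal O(\Delta_l)$. Jasra, Maama and Ombao [12] put the three paths in a particle filter and state a variance bound with leading term $\Delta_l/N$; see [9] for an extension of the method. In [13] they derive an unbiased filter, whose cost analysis rests on a conjectured stronger bound, (3.3) below.

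Antithetic errors cancel because they have opposite signs, whereas resampling turns weights into non-negative numbers of offspring. We therefore ask: *which resampling rules preserve the cancellation?* Our contributions are the following.

1. If the likelihood varies along a Lie bracket of the columns of $\beta$, no coupling of three multinomial resampling steps preserves it. The conjecture of [13] fails, and the recommended estimator has infinite variance.
2. For the algorithm of [12, 13] with independent residuals, the variance is of exact order $\Delta_l^{1/2}/N$, uniformly in $N\ge2$. This contradicts the bound stated in [12].
3. A new rule, which lets the two fine clouds exchange particles, satisfies the conjectured bound in every dimension and for all bounded Lipschitz test functions.
4. At fixed $N$, no unbiased equal-weight resampling of the pooled cloud achieves a higher power of $\Delta_l$ in general.

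The closest lower bound is that of Beh, Del Moral and Jasra [2, Section 4.3]. For two maximally coupled filters and large $N$, they bound the variance below by a multiple of $\Delta_l/N$, under a non-degeneracy condition proved in a linear Gaussian model. That order is compatible with the conjecture. The improved couplings of [1] and [14] need, respectively, $d=1$ and computable transition densities. Other methods keep common ancestors and accumulate importance weights [6], or replace resampling by fitted transports [2, 20]. Our lower bounds do not apply to those methods. Antithetic offspring have been used in single-level filters [4], and resampling first between and then within groups is familiar from island filters [18].

Section 2 sets out the model and Section 3 recalls the existing algorithms. Section 4 contains the new rule and the main results. Section 5 treats an explicit example, and the proofs are in the appendix. The observation time $k$ is fixed throughout. Numbered references to [12, 13] are to the arXiv versions.

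## 2 Model and Discretization

### 2.1 State-Space Model

Let $g_t(x)$ be the likelihood of the $t$-th observation given $X_t=x$. The unnormalized predictor, the predictor and the filter are
$$\gamma_k(f)=\mathbb E\Big[f(X_k)\prod_{t=1}^{k-1}g_t(X_t)\Big],\qquad \eta_k(f)=\frac{\gamma_k(f)}{\gamma_k(1)},\qquad \pi_k(\varphi)=\frac{\eta_k(g_k\varphi)}{\eta_k(g_k)}.$$
Write $\beta_j$ for the $j$-th column of $\beta$, and set
$$[\beta_j,\beta_m]=(\beta_j\cdot\nabla)\beta_m-(\beta_m\cdot\nabla)\beta_j,\qquad \kappa_g=\Big(\sum_{j<m}(\nabla g\cdot[\beta_j,\beta_m])^2\Big)^{1/2}.$$
The noise is *commutative* if all the brackets vanish.

### 2.2 Time Discretization

With $h_{jm}=\frac12(\beta_m\cdot\nabla)\beta_j$, one step of the truncated Milstein scheme [8] is
$$S_\Delta(x,z)=x+\alpha(x)\Delta+\beta(x)z+\sum_{j,m}h_{jm}(x)(z_jz_m-\delta_{jm}\Delta).$$
The Kronecker symbol $\delta_{jm}$ is absent from the formula in [12, 13], which we take to be a misprint. Let $P^l$ be the transition kernel of $2^l$ steps of size $\Delta_l$, and let $\gamma_k^l,\eta_k^l,\pi_k^l$ be the corresponding measures.

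> **Algorithm 1: Antithetic move of a triple $(u,v,w)$ at level $l\ge1$.**
> 1. Draw $Z_1,\dots,Z_{2^l}$ independently from $\mathcal N_d(0,\Delta_lI_d)$.
> 2. Obtain $u'$ from $u$ by iterating $S_{\Delta_l}$ with $Z_1,Z_2,Z_3,Z_4,\dots$.
> 3. Obtain $v'$ from $v$ by iterating $S_{\Delta_l}$ with $Z_2,Z_1,Z_4,Z_3,\dots$.
> 4. Obtain $w'$ from $w$ by iterating $S_{2\Delta_l}$ with $Z_1+Z_2,Z_3+Z_4,\dots$.

## 3 Review of Existing Methods

A coupled filter starts from $N$ triples $\tilde\xi_0^i=(x_0,x_0,x_0)$. At time $t\ge1$, each $\tilde\xi_{t-1}^i$ is moved by Algorithm 1, with fresh independent increments, to $\xi_t^i=(u_t^i,v_t^i,w_t^i)$. Resampling then produces $\tilde\xi_t^{1:N}$. Let $\mathcal F_t$ be generated by everything up to and including $\xi_t^{1:N}$. For $s\in\{u,v,w\}$, the weights of cloud $s$ are $\omega_s^i=g_t(s_t^i)/\sum_jg_t(s_t^j)$.

We call a resampling rule *separate* if
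$$\tilde\xi_t^j=\big(u_t^{A_u^j},\,v_t^{A_v^j},\,w_t^{A_w^j}\big),$$
where, given $\mathcal F_t$, each vector $A_s=A_s^{1:N}$ consists of independent draws from $\omega_s$. The joint law of the three vectors is arbitrary. It may depend on the positions of the particles, on $l$ and on the test function. The rule of [12, 13] is the following special case.

> **Algorithm 2: Three-way maximal coupling.** Put $m^i=\min_s\omega_s^i$, $r_s^i=\omega_s^i-m^i$ and $\varrho=1-\sum_im^i$. Independently for $j=1,\dots,N$:
> 1. With probability $1-\varrho$, draw one index with probabilities proportional to $m^i$ and use it in all three clouds.
> 2. Otherwise draw $(A_u^j,A_v^j,A_w^j)$ from a coupling of $r_u/\varrho$, $r_v/\varrho$ and $r_w/\varrho$.

Any coupling is allowed in Step 2. The product coupling will be called *independent residuals*.

With $R(x^{1:N})=\sum_i(g_k\varphi)(x^i)/\sum_ig_k(x^i)$, the estimator of $[\pi_k^l-\pi_k^{l-1}](\varphi)$ is
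$$D^{l,N}=\tfrac12R(u_k^{1:N})+\tfrac12R(v_k^{1:N})-R(w_k^{1:N}).\tag{3.1}$$

For unbiased estimation, fix integers $0=N_{-1}<N_0<N_1<\cdots$. Run independent coupled filters, called *batches*, of sizes $n_q=N_q-N_{q-1}$. Let $\widehat D_p^l$ be (3.1) evaluated on all $N_p$ triples of batches $0,\dots,p$. For $l=0$, let $\widehat D_p^0$ be $R$ evaluated on the corresponding ordinary particle filters, and put $\pi_k^{-1}=0$. Set
$$\Xi_{l,p}=\widehat D_p^l-\widehat D_{p-1}^l,\qquad \widehat D_{-1}^l=0.$$
The estimator of [13] is the average of $M$ independent copies of
$$\frac{\Xi_{L,P}}{\mathbb P_L(L)\,\mathbb P_P(P)},\tag{3.2}$$
where $L$ and $P$ are drawn independently from positive mass functions $\mathbb P_L$ and $\mathbb P_P$.

The conjecture in [13, Section 4.5] is
$$\mathbb E\Big[\big(\widehat D_p^l-[\pi_k^l-\pi_k^{l-1}](\varphi)\big)^2\Big]\le C\frac{\Delta_l}{N_p}\Big(1+\frac{p^2}{N_p}\Big).\tag{3.3}$$
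The tuning recommended there, after correcting evident misprints, is
$$N_p=2^p,\qquad \mathbb P_L(j)=\mathbb P_P(j)\propto2^{-j}(j+1)\log_2(j+2)^2.\tag{3.4}$$

## 4 Pooled Particle Filter

### 4.1 Overarching Approach

The idea behind the results is as follows. Suppose the likelihood of $u^i$ exceeds that of $w^i$ by an amount of order $\Delta_l^{1/2}$, and that of $v^i$ falls short by about the same amount. With probability of order $\Delta_l^{1/2}$ at least, separate resampling gives offspring to $u^i$ and none to $w^i$. Cancellation would then require $v^i$ to have a negative number of offspring.

The average likelihood of the pair $(u^i,v^i)$, however, is within $\mathcal O(\Delta_l)$ of that of $w^i$. So the pair can be selected together with $w^i$. The imbalance inside the pair is then corrected by occasionally replacing one twin with the other. This still happens with probability $\mathcal O(\Delta_l^{1/2})$, but it moves a particle by only $\mathcal O(\Delta_l^{1/2})$.

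### 4.2 Pooled Resampling

> **Algorithm 3: Pooled resampling at time $t$.** Let $\bar\omega$ be the probability vector with $\bar\omega^i\propto g_t(u_t^i)+g_t(v_t^i)$. Independently for $j=1,\dots,N$:
> 1. Draw $(I,J)$ from a maximal coupling of $\bar\omega$ and $\omega_w$. Set $\tilde w_t^j=w_t^J$.
> 2. Put $\lambda=g_t(u_t^I)/\{g_t(u_t^I)+g_t(v_t^I)\}$ and draw $U$ uniformly on $[0,1]$.
> 3. Set $\tilde u_t^j=u_t^I$ if $U<\lambda$, and $\tilde u_t^j=v_t^I$ otherwise.
> 4. Set $\tilde v_t^j=u_t^I$ if $1-U<\lambda$, and $\tilde v_t^j=v_t^I$ otherwise.

Each of $\tilde u_t^j$ and $\tilde v_t^j$ is a draw from all $2N$ fine particles, with probabilities proportional to $g_t$. The output has equal weights and the cost is $\mathcal O(N)$. The moves and the estimators (3.1)–(3.2) are unchanged.

### 4.3 Mathematical Results

Assumptions (A1–2) are those of [13] and are stated in the appendix. They require bounded smooth coefficients, ellipticity, and smooth likelihoods bounded above and below. For the lower bounds we add:

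**(A3)** $k\ge2$, the function $\kappa_{g_{k-1}}$ is not identically zero, and $\varphi\in\mathcal C_b^2$ is not constant.

We also exclude rules that have already uncoupled the clouds at earlier times. That is, we require for each $N$ that
$$\liminf_{l\to\infty}\mathbb P(A_u=A_v=A_w\text{ at times }1,\dots,k-2)>0.\tag{4.1}$$
This is no restriction when $k=2$. It always holds for Algorithm 2, where $m^i\ge c/N$.

**Theorem 4.1.** *Assume (A1–3), and use any separate rule satisfying (4.1). Suppose $\max_{q\le p}n_q\ge2$. Then there is a $c>0$ such that, for all large $l$,*
$$\mathbb P(|\widehat D_p^l|\ge c)\ge c\Delta_l^{1/2}.$$

Since $[\pi_k^l-\pi_k^{l-1}](\varphi)\to0$, the left side of (3.3) is at least of order $\Delta_l^{1/2}$. The conjecture is therefore false for every choice of residual coupling. In the next result and below, the cost of $\Xi_{l,p}$ is counted as $N_p/\Delta_l$.

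**Corollary 4.1.** *In the setting of Theorem 4.1, fix $\mathbb P_L$, $\mathbb P_P$ and $(N_p)$, with some $n_q\ge2$. If (3.2) has finite variance, then*
$$\sum_l\Delta_l^{1/2}/\mathbb P_L(l)<\infty.$$
*In particular, the variance under (3.4) is infinite. When the variance is finite and $M$ is chosen to give MSE at most $\epsilon^2$, the total cost multiplied by $\epsilon^4$ tends to infinity in probability as $\epsilon\to0$.*

The constant in Theorem 4.1 depends on $N_p$. For independent residuals we can identify that dependence.

**Theorem 4.2.** *Assume (A1–3), and use Algorithm 2 with independent residuals. There are $c,C>0$ and $l_*$ such that, for all $l\ge l_*$ and all $N\ge2$,*
$$c\,\frac{\Delta_l^{1/2}}N\le\operatorname{Var}(D^{l,N})\le C\,\frac{\Delta_l^{1/2}}N.$$

Both [12, Theorem 4.1] and [13, Lemma A.4] imply $\limsup_{N\to\infty}N\operatorname{Var}(D^{l,N})\le C\Delta_l$ for any residual coupling. They therefore cannot hold as stated. With independent residuals and a finest step $\Delta_l=\mathcal O(\epsilon)$, the finest level alone needs cost $N/\Delta_l\ge c\epsilon^{-2.5}$ to have variance $\mathcal O(\epsilon^2)$. We do not determine the best dependence on $N$ over all residual couplings.

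**Theorem 4.3.** *Assume (A1–2), and let $k\ge1$ and $\varphi$ be bounded and Lipschitz. Put*

- *$\chi_l=\Delta_l$ for Algorithm 3;*
- *$\chi_l=\Delta_l$ for Algorithm 2 with commutative noise;*
- *$\chi_l=\Delta_l^{1/2}$ for Algorithm 2 otherwise.*

*There is a $C<\infty$ such that, for all $l,p\ge0$ and all $(N_p)$,*
$$\mathbb E\Big[\big(\widehat D_p^l-[\pi_k^l-\pi_k^{l-1}](\varphi)\big)^2\Big]\le C\frac{\chi_l}{N_p}\Big(1+\frac{p^2}{N_p}\Big),\qquad \Big|\mathbb E\widehat D_0^l-[\pi_k^l-\pi_k^{l-1}](\varphi)\Big|\le C\frac{\chi_l^{1/2}}{N_0}.$$

Pooling thus makes (3.3) true. For Algorithm 2, Theorems 4.1 and 4.3 give a dichotomy: (3.3) holds for all likelihoods satisfying (A2) if and only if the noise is commutative. The existence of some finite-variance tuning, asserted in [13, Theorem 4.1], remains valid. One can keep $N_p$ and $\mathbb P_P$ from (3.4) and take $\mathbb P_L(l)\propto\Delta_l^{1/4}$.

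**Corollary 4.2.** *Assume (A1–2), let $\varphi$ be bounded and Lipschitz, and use Algorithm 3.*

1. *Under (3.4), the estimator (3.2) is unbiased for $\pi_k(\varphi)$ and has finite variance.*
2. *For $\epsilon\in(0,\frac12)$, put $\bar L=\lceil2\log_2(1/\epsilon)\rceil$. At level $l$ use $N_p=2^p\lceil\bar L\epsilon^{-2}\Delta_l\rceil$, and simulate the $\Xi_{l,p}$ independently. Then $\sum_{l\le\bar L}\Xi_{l,0}$ has MSE $\mathcal O(\epsilon^2)$ and cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^2)$.*
3. *In the setting of 2, let $\delta>0$ and $(1+\delta)^{-1}<\theta<1$. Let $I_{l,p}$ be independent Bernoulli variables with means $q_{l,p}=2^{-\theta(p+(l-\bar L)_+)}$, and simulate only the terms with $I_{l,p}=1$. Then $\sum_{l,p}I_{l,p}\Xi_{l,p}/q_{l,p}$ is unbiased, has variance $\mathcal O(\epsilon^2)$, and has cost $\mathcal O(\epsilon^{-2}|\log\epsilon|^{2+\delta})$ in probability.*

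## 5 An Example

### 5.1 Model

Take $d=2$, $x_0=0$ and the following bounded, elliptic version of the Clark–Cameron equation:
$$dX_{1,t}=dW_{1,t},\qquad dX_{2,t}=\sigma(X_{1,t})dW_{2,t}.$$
Here $\sigma\in\mathcal C_b^2$, $\sigma\ge\frac12$, and $\sigma(x)=2+x$ on $[-1,1]$. Let the likelihoods satisfy (A2), with $g_1(x)=e^{x_2}$ on $(-1,1)^2$. On this square $[\beta_1,\beta_2]=(0,1)^\top$. Hence (A1–3) hold for $k=2$ and every non-constant $\varphi\in\mathcal C_b^2$, and this model is a counterexample to (3.3).

Of the three test models in [13], the first is commutative and the other two are not. None satisfies (A1–2), and those experiments use truncated levels and adaptive resampling. We report no simulations.

### 5.2 Sharpness of the Pooled Rate

**Proposition 5.1.** *In this model, fix $k=2$, $N\ge2$ and a non-constant $\varphi\in\mathcal C_b^2$. Consider any rule that fills the $u$ and $v$ positions from the $2N$ fine particles, and the $w$ positions from the coarse particles. Suppose that, given $\mathcal F_1$, pair $i$ has $2N\bar\omega^i$ offspring on average and $w_1^i$ has $N\omega_w^i$. Then there is a $c>0$ such that $\mathbb P(|D^{l,N}|\ge c)\ge c\Delta_l$ for all large $l$.*

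In this model, at fixed $N$, the best power of $\Delta_l$ in the MSE is therefore exactly $\frac12$ for separate resampling and exactly $1$ for pooled resampling.

## A Proofs

### A.1 Some Notations

$\mathcal C_b^2$ denotes the bounded $\mathcal C^2$ functions with bounded first and second derivatives. The assumptions are:

**(A1)** The entries of $\alpha$ and $\beta$ belong to $\mathcal C_b^2$, and $\beta\beta^\top$ is uniformly positive definite.

**(A2)** Each $g_t$ belongs to $\mathcal C_b^2$, and $\inf g_t>0$.

We write $\Delta=\Delta_l$ and $\|\cdot\|_q$ for the $L^q$ norm. Positive constants $c,C$ may change from line to line and never depend on $l$. They depend on particle numbers only in Lemma A.3(a) and in the proofs of Theorem 4.1, Corollary 4.1 and Proposition 5.1.

Let $\Phi_t$ be the flow of (1.1), with $\Phi=\Phi_1$. Let $X_t^l(x)$ be the scheme started at $x$ and driven by the same Brownian motion. We use three standard facts.

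**(S1)** Uniformly in $x,y,l$ and grid times $t\le1$,
$$\|X_t^l(x)-\Phi_t(x)\|_2\le C\Delta^{1/2},\qquad \|X_t^l(x)-x\|_4\le Ct^{1/2},\qquad \|X_t^l(x)-X_t^l(y)\|_2\le C|x-y|.$$
The first bound is [8, Lemma 4.2], and is uniform in $x$ because the coefficients are bounded. The others follow from the Burkholder and Gronwall inequalities.

**(S2)** Almost surely, $\Phi$ is $\mathcal C^1$ with invertible Jacobian [15, Section 4.6].

**(S3)** The law of $(\Phi_t(x))_{t\le1}$ charges every non-empty open set of continuous paths starting at $x$ [17]. By lower semicontinuity, $\mathbb P(\Phi_t(x)\in B)$ is then bounded away from zero on compact sets of $x$, for $t>0$ and any open ball $B$.

Ellipticity enters only through (S3), so the upper bounds do not need it.

We measure the discrepancy of a triple by
$$\rho_1(u,v,w)=1\wedge(|u-w|+|v-w|),\qquad \rho_2(u,v,w)=1\wedge\Big(\Big|\frac{u+v}2-w\Big|+|u-v|^2\Big).$$
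Then $\rho_1^2\le8\rho_2$. For $g\in\mathcal C_b^2$, Taylor's formula at the midpoint gives
$$|\tfrac12g(u)+\tfrac12g(v)-g(w)|\le C\rho_2(u,v,w).\tag{A.1}$$
For numbers $a_i,b_i\in[c,C]$ we have
$$\sum_{i=1}^N\Big|\frac{a_i}{\sum_ja_j}-\frac{b_i}{\sum_jb_j}\Big|\le\frac CN\sum_{i=1}^N|a_i-b_i|.\tag{A.2}$$

### A.2 Technical Results

We assume (A1–2) throughout. Parts (a) and (b) of the first lemma are the estimates of [8] with unequal starting points; compare [12, Appendix B]. Part (c) is a non-asymptotic relative of the limit theorem in [3].

**Lemma A.1.** *Let $(u',v',w')$ be the output of Algorithm 1.*

*(a) $\|u'-w'\|_4\le C(|u-w|+\Delta^{1/2})$, and likewise for the pairs $(v,w)$ and $(u,v)$. For commutative noise, $\Delta^{1/2}$ can be replaced by $\Delta$.*

*(b) $\|\frac{u'+v'}2-w'\|_2\le C(|\frac{u+v}2-w|+|u-v|^2+\Delta)$.*

*(c) Let $u=v=x$, let $g\in\mathcal C_b^2$, and let $\tau\in(0,1]$ be a multiple of $2\Delta$. Let $Y$ be the difference between the values of $g$ on the two fine paths at time $\tau$. Then, with $C$ independent of $x$ and $\tau$,*
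$$\|Y\|_4\le C\sqrt{\tau\Delta},\qquad \|Y\|_2\ge(\kappa_g(x)-C\sqrt\tau)\sqrt{\tau\Delta}.$$

*Proof.* Put $\hat x=S_\Delta(x,z)$. Direct expansion gives
$$S_\Delta(\hat x,z')=S_{2\Delta}(x,z+z')+\Lambda(x)+r,\qquad \Lambda(x)=\tfrac12\sum_{j<m}[\beta_j,\beta_m](x)(z_jz'_m-z_mz'_j),\tag{A.3}$$
where
$$r=\{\alpha(\hat x)-\alpha(x)\}\Delta+\sum_j\{\beta_j(\hat x)-\beta_j(x)-D\beta_j(x)\beta(x)z\}z_j'+\sum_{j,m}\{h_{jm}(\hat x)-h_{jm}(x)\}(z_j'z_m'-\delta_{jm}\Delta).$$
For independent Gaussian increments, Taylor's formula gives $\|r\|_4\le C\Delta^{3/2}$ and $|\mathbb Er|\le C\Delta^2$. The term $\Lambda$ is centred and changes sign when $z$ and $z'$ are exchanged.

Let $u_n,v_n,w_n$ be the paths at time $2n\Delta$, and put $b_n(x)=S_{2\Delta}(x,Z_{2n+1}+Z_{2n+2})-x$. Their increments are, respectively,
$$b_n(u_n)+\Lambda_n(u_n)+r_n,\qquad b_n(v_n)-\Lambda_n(v_n)+r_n',\qquad b_n(w_n).$$

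Write $\mathbb E_n$ for expectation given $Z_{1:2n}$. Suppose an adapted sequence satisfies, for $q\in\{2,4\}$ and some $a\ge0$,
$$\|\mathbb E_n(e_{n+1}-e_n)\|_q\le C\Delta(\|e_n\|_q+a),\qquad \|e_{n+1}-e_n\|_q\le C\Delta^{1/2}(\|e_n\|_q+a).$$
Burkholder's inequality gives $\|e_n\|_q^2\le C|e_0|^2+C\Delta\sum_{i<n}(\|e_i\|_q^2+a^2)$. By Gronwall's inequality,
$$\|e_n\|_q\le C(|e_0|+a\sqrt{n\Delta}).\tag{A.4}$$

For (a), apply (A.4) to the difference of two paths with $a=\Delta^{1/2}$, or with $a=\Delta$ when $\Lambda=0$.

For (b), let $\bar u_n=(u_n+v_n)/2$ and $e_n=\bar u_n-w_n$. The increment of $e_n$ is
$$\{b_n(\bar u_n)-b_n(w_n)\}+\{\tfrac12b_n(u_n)+\tfrac12b_n(v_n)-b_n(\bar u_n)\}+\tfrac12\{\Lambda_n(u_n)-\Lambda_n(v_n)\}+\tfrac12(r_n+r_n').$$
The two middle terms have conditional mean at most $C\Delta|u_n-v_n|^2$. Their $L^2$ norm is at most $C\Delta^{1/2}\|u_n-v_n\|_4^2+C\Delta\|u_n-v_n\|_2$. By the bound just proved for $u_n-v_n$, (A.4) applies with $a=|u-v|^2+\Delta$.

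For (c), put $n=\tau/(2\Delta)$. By (A.4), $\|u_i-v_i\|_4\le C\sqrt{\tau\Delta}$ for $i\le n$, which gives the first bound. Each of the sums
$$\sum_{i<n}\{b_i(u_i)-b_i(v_i)\},\qquad \sum_{i<n}\{\Lambda_i(u_i)+\Lambda_i(v_i)-2\Lambda_i(x)\},\qquad \sum_{i<n}(r_i-r_i')$$
has $L^2$ norm at most $C\tau\Delta^{1/2}$. To see this, separate the conditional means from the martingale parts, and use (S1) and $\Delta\le\tau$. Also, by Hölder's inequality, $\|Y-\nabla g(x)\cdot(u_n-v_n)\|_2\le C\tau\Delta^{1/2}$. Finally, orthogonality of the Gaussian monomials shows that $2\nabla g(x)\cdot\sum_{i<n}\Lambda_i(x)$ has $L^2$ norm exactly $\kappa_g(x)\sqrt{\tau\Delta}$. ∎

The next lemma shows that no normalizing factor can align the fine and coarse weights.

**Lemma A.2.** *Let $g\in\mathcal C_b^2$, let $B$ be an open ball containing a point where $\kappa_g>0$, and let $K$ be compact. There are $c,\delta>0$ such that, for all large $l$,*
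$$\mathbb P\big((u',v',w')\in B^3,\ |g(u')-\lambda g(w')|\ge c\Delta^{1/2}\big)\ge c,$$
*uniformly over $\lambda\in\mathbb R$ and over inputs with $u\in K$ and $\rho_1(u,v,w)\le\delta$.*

*Proof.* After shrinking $B$, assume it has centre $x_*$ and radius $3r$, and that $\kappa_g\ge\kappa_0>0$ on it. Let $\tau$ be a small dyadic number. Define $u''$ like $u'$, but exchange the paired increments in $(1-\tau,1]$ only. This preserves the law of the increments and leaves the coarse path unchanged. Hence $(u'',w')$ has the same law as $(u',w')$.

Condition on the common position $x$ of these two paths at time $1-\tau$, and suppose $|x-x_*|<r$. For small $\tau$, Lemma A.1(c) and the Paley–Zygmund inequality give
$$\mathbb P\big(|g(u')-g(u'')|\ge\tfrac14\kappa_0\sqrt{\tau\Delta}\mid x\big)\ge p_0,$$
where $p_0>0$ does not depend on $\tau$. Using (S1), fix $\tau$ so small that both $u'$ and $u''$ are within $r$ of $x$, except with probability $p_0/2$. By (S1) and (S3), $\mathbb P(|x-x_*|<r)\ge p_1>0$ for all $u\in K$ and all large $l$.

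On the displayed event, at least one of $g(u')$ and $g(u'')$ is at distance $\frac18\kappa_0\sqrt{\tau\Delta}$ or more from $\lambda g(w')$. Equality in law therefore gives
$$\mathbb P\big(|u'-x_*|<2r,\ |g(u')-\lambda g(w')|\ge\tfrac18\kappa_0\sqrt{\tau\Delta}\big)\ge p_0p_1/4.$$
For small $\delta$ and large $l$, Lemma A.1(a) puts $v'$ and $w'$ within $r$ of $u'$, except with probability $p_0p_1/8$. ∎

We next show that a mismatch of ancestors is visible in the estimator.

**Lemma A.3.** *Let $O$ be a non-empty open set, and let $\varphi\in\mathcal C_b^2$ be non-constant.*

*(a) For each $N$ there are disjoint open balls $B,B'\subset O$ and $c>0$ with the following property for all large $l$. Take $N$ triples with all entries in $B\cup B'$, and let $o_s$ count the entries of type $s$ in $B$. If $o_u+o_v\ne2o_w$, then after independent moves the quantity (3.1) has absolute value at least $c$ with probability at least $c$.*

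*(b) There are disjoint open balls $B_1,B_2,B_3\subset O$ and $c_0>0$ such that, for all large $l$ and all $x,y$ in different balls,*
$$\mathbb P\big(|\varphi(X_1^l(x))-\varphi(X_1^l(y))|\ge12c_0\big)\ge c_0.$$

*Proof.* Fix $x_*\in O$. By (S2) and (S3) there is a vector $e$ such that $Y=\Phi(x_*)$ and $J=D\Phi(x_*)e$ satisfy $\mathbb P(\nabla\varphi(Y)\cdot J\ne0)>0$.

(a) A pattern $\sigma\in\{0,1\}^{3N}$ places entry $s$ of triple $j$ at $x_*+h\sigma_s^je$. Move the triples by independent exact flows $\Phi^j$, and call the resulting value of (3.1) $D_\sigma(h)$. Then $D_\sigma(0)=0$ and
$$D_\sigma'(0)=\sum_j\theta_j\nabla_jR(Y^{1:N})\cdot J^j,\qquad \theta_j=\tfrac12(\sigma_u^j+\sigma_v^j)-\sigma_w^j,$$
where the $(Y^j,J^j)$ are independent copies of $(Y,J)$.

This derivative is a continuous function of those pairs. Choose $(y,z)$ in the support of $(Y,J)$ with $\nabla\varphi(y)\cdot z\ne0$. When all pairs equal $(y,z)$, the derivative is $N^{-1}(\sum_j\theta_j)\nabla\varphi(y)\cdot z$. Hence $\mathbb P(D_\sigma'(0)\ne0)>0$ whenever $\sum_j\theta_j\ne0$.

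By Fatou's lemma, $\mathbb P(D_\sigma(h)\ne0)>0$ for all small $h>0$. There are finitely many patterns. So we can fix $h$ and $c$, with $x_*+he\in O$, such that $\mathbb P(|D_\sigma(h)|\ge2c)\ge2c$ whenever $\sum_j\theta_j\ne0$.

Let $B$ and $B'$ be balls of radius $r$ around $x_*+he$ and $x_*$. The function $R$ is Lipschitz. By (S1) and Lemma A.1(a), starting anywhere in these balls and using Algorithm 1 changes $D_\sigma(h)$ by at most $C(r+\Delta^{1/2})$ in $L^2$. Since $2\sum_j\theta_j=o_u+o_v-2o_w$, taking $r$ small proves (a).

(b) For distinct $a,b\in\{1,2,3\}$, the function $h\mapsto\varphi(\Phi(x_*+ahe))-\varphi(\Phi(x_*+bhe))$ vanishes at zero. Its derivative there is $(a-b)\nabla\varphi(Y)\cdot J$. Conclude as in (a), with balls around the three points $x_*+ahe$. ∎

The last two lemmas give the upper bounds.

**Lemma A.4.** *Let $t\le k$, and let $\xi$ be $\xi_t^i$ or $\tilde\xi_t^i$. Under Algorithm 2, $\mathbb E\rho_1(\xi)\le C\chi_l$. Under Algorithm 3, $\mathbb E\rho_2(\xi)\le C\Delta$. In both cases $\mathbb E[\rho_1(\xi)^2]\le C\chi_l$.*

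*Proof.* The discrepancies vanish at time $0$, and we use induction on $t$.

Consider Algorithm 2. By Lemma A.1(a), a move gives $\mathbb E\rho_1(\xi_t^i)\le C(\mathbb E\rho_1(\tilde\xi_{t-1}^i)+\chi_l)$. By (A.2),
$$\varrho\le\sum_i\big(|\omega_u^i-\omega_w^i|+|\omega_v^i-\omega_w^i|\big)\le\frac CN\sum_i\rho_1(\xi_t^i).$$
As $m^i\le C/N$ and $\rho_1\le1$, we get $\mathbb E[\rho_1(\tilde\xi_t^j)\mid\mathcal F_t]\le\frac CN\sum_i\rho_1(\xi_t^i)$.

Now consider Algorithm 3. By Lemma A.1(a,b), a move gives $\mathbb E\rho_2(\xi_t^i)\le C(\mathbb E\rho_2(\tilde\xi_{t-1}^i)+\Delta)$. By (A.1) and (A.2),
$$\mathbb P(I\ne J\mid\mathcal F_t)\le\frac CN\sum_i\rho_2(\xi_t^i).$$
Suppose $I=J=i$, and write $\xi_t^i=(u,v,w)$. With probability $1-|2\lambda-1|$ the output is $(u,v,w)$ or $(v,u,w)$, and $\rho_2$ is unchanged. Otherwise it is $(u,u,w)$ or $(v,v,w)$, and $\rho_2$ increases by at most $1\wedge|u-v|$. Since $|2\lambda-1|\le C(1\wedge|u-v|)$, the expected increase is at most
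$$C(1\wedge|u-v|^2)\le C\rho_2(\xi_t^i).$$
As $\bar\omega^i\le C/N$, we get $\mathbb E[\rho_2(\tilde\xi_t^j)\mid\mathcal F_t]\le\frac CN\sum_i\rho_2(\xi_t^i)$.

The last assertion follows from $\rho_1^2\le\min(\rho_1,8\rho_2)$. ∎

Let $Q(a)=a_1/a_2$, on a compact rectangle where $a_2$ is bounded away from zero. For points $a,b,\bar a,\bar b$ of the rectangle, put $e=a-\bar a$ and $e'=b-\bar b$. Taylor's formula with integral remainder gives
$$\begin{gathered}Q(a)-Q(\bar a)-Q(b)+Q(\bar b)=\nabla Q(\bar a)\cdot e-\nabla Q(\bar b)\cdot e'+\Upsilon,\\ |\Upsilon|\le C|e-e'|(|e|+|e'|)+C|\bar a-\bar b||e'|^2.\end{gathered}\tag{A.5}$$
In particular, the left side is at most $C(|e-e'|+|\bar a-\bar b||e'|)$ in absolute value.

**Lemma A.5.** *Use Algorithm 2 or 3. Let $f_1,f_2$ be bounded and Lipschitz, with $\inf f_2>0$. Put*
$$E_s=\frac{\sum_if_1(s_k^i)}{\sum_if_2(s_k^i)}-\frac{\eta_k^{l_s}(f_1)}{\eta_k^{l_s}(f_2)},\qquad l_u=l_v=l,\quad l_w=l-1.$$
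*Then $\mathbb EE_s^2\le C/N$ and $|\mathbb EE_s|\le C/N$. For $s\in\{u,v\}$, moreover,*
$$\mathbb E(E_s-E_w)^2\le C\chi_l/N,\qquad |\mathbb E(E_s-E_w)|\le C\chi_l^{1/2}/N.$$

*Proof.* We use the martingale decomposition of unnormalized measures [5]. For bounded Lipschitz $f$, set $F_k^l=f$ and $F_t^l=g_tP^lF_{t+1}^l$ for $0\le t<k$, with $g_0=1$. Then $\gamma_k^l(f)=F_0^l(x_0)$. By (S1) and backward induction, these functions are bounded and Lipschitz uniformly in $l$. They are also within $C\Delta^{1/2}$ of their undiscretized counterparts in supremum norm. In particular,
$$\|F_t^l-F_t^{l-1}\|_\infty\le C\Delta^{1/2},\qquad |\gamma_k^l(f)-\gamma_k(f)|\le C\Delta^{1/2}.\tag{A.6}$$

Fix $s\in\{u,v\}$. Let $\mu_t$ be the empirical measure of cloud $s$ at time $t$, with one exception: under Algorithm 3 and for $t<k$, it is the empirical measure of all $2N$ fine particles. In both cases, for $2\le t\le k$,
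$$\mathbb E[\mu_t(f)\mid\mathcal F_{t-1}]=\mu_{t-1}(g_{t-1}P^lf)/\mu_{t-1}(g_{t-1}).$$
With $\Gamma_t=\prod_{1\le j<t}\mu_j(g_j)$, the sequence $M_t(f)=\Gamma_t\mu_t(F_t^l)$ is therefore a martingale with mean $\gamma_k^l(f)$. Define $\Gamma_t'$ and $M_t'(f)$ in the same way from the coarse cloud.

Given $\mathcal F_{t-1}$, the triples $\xi_t^i$ are independent and identically distributed. So $M_t(f)-M_t'(f)$ is an average of $N$ conditionally independent terms. The $i$-th term is bounded by
$$C\big(|\Gamma_t-\Gamma_t'|+\rho_1(\xi_t^i)+\Delta^{1/2}\big),\qquad\text{where}\quad |\Gamma_t-\Gamma_t'|\le\frac CN\sum_{j<t}\sum_{i'}\rho_1(\xi_j^{i'}).$$
By Lemma A.4, its second moment is at most $C\chi_l$. Summing the conditional variances over $t$ gives
$$\operatorname{Var}(M_k(f)-M_k'(f))\le C\chi_l/N.$$
Boundedness gives $\operatorname{Var}M_k(f)+\operatorname{Var}M_k'(f)\le C/N$ in the same way.

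Let $a=(M_k(f_1),M_k(f_2))$ and $b=(M_k'(f_1),M_k'(f_2))$, with means $\bar a$ and $\bar b$. Then $E_s=Q(a)-Q(\bar a)$ and $E_w=Q(b)-Q(\bar b)$. Taylor's formula gives the bounds for a single cloud. For the differences, apply (A.5). We have $|\bar a-\bar b|\le C\Delta^{1/2}\le C\chi_l^{1/2}$, the linear terms have mean zero, and $\mathbb E|\Upsilon|\le C\chi_l^{1/2}/N$ by the Cauchy–Schwarz inequality. ∎

### A.3 Proofs of the Main Results

**Proof of Theorem 4.1.** Put $g=g_{k-1}$ and $N=N_p$. Label the triples so that $1,\dots,n$ form a batch with $n\ge2$. Take $B,B'$ from Lemma A.3(a), with $O=\{\kappa_g>0\}$.

Let $G$ be the event that the three ancestor vectors agree in every batch at times $1,\dots,k-2$. By (4.1), $\mathbb P(G)\ge c$ for large $l$. As long as the vectors agree, resampling copies whole triples. Induction using Lemma A.1(a) and (S1) gives
$$\mathbb E\big[\mathbb I_G\max_i\rho_1(\tilde\xi_{k-2}^i)\big]\le C\Delta^{1/2},\qquad \mathbb E\max_i|\tilde u_{k-2}^i|\le C.$$
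Choose a large compact set $K$, and then take $l$ large. With probability at least $c$, every $\tilde\xi_{k-2}^i$ then satisfies the hypotheses of Lemma A.2 for both $B$ and $B'$.

Condition on such inputs, and drop the time index $k-1$. With probability at least $c$, the triples $\xi^2,\dots,\xi^N$ all lie in $(B')^3$. Given these triples, put $\Sigma_s=\sum_{i=2}^ng(s^i)$ and $\lambda=\Sigma_u/\Sigma_w$. Then
$$\omega_u^1-\omega_w^1=\frac{\Sigma_w\{g(u^1)-\lambda g(w^1)\}}{\{g(u^1)+\Sigma_u\}\{g(w^1)+\Sigma_w\}}.\tag{A.7}$$
By Lemma A.2, with probability at least $c$ we have $\xi^1\in B^3$ and $|\omega_u^1-\omega_w^1|\ge c\Delta^{1/2}$.

Now resample. The number $o_s$ of entries of type $s$ in $B$ is conditionally binomial, with parameters $n$ and $\omega_s^1\in[c,1-c]$. Whatever the coupling, if $\omega_u^1>\omega_w^1$ then
$$\mathbb P(o_w=0<o_u\mid\mathcal F_{k-1})\ge(1-\omega_w^1)^n-(1-\omega_u^1)^n\ge c\Delta^{1/2}.$$
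If $\omega_u^1<\omega_w^1$ then
$$\mathbb P(o_w=n>o_u\mid\mathcal F_{k-1})\ge(\omega_w^1)^n-(\omega_u^1)^n\ge c\Delta^{1/2}.$$
On either event $o_u+o_v\ne2o_w$, because $0\le o_v\le n$. Lemma A.3(a) completes the proof. ∎

**Proof of Corollary 4.1.** Let $p$ be the first index with $n_p\ge2$. The earlier batches contain one triple each, so resampling has no effect on them. Lemma A.1(a) then gives $\|\widehat D_{p-1}^l\|_2\le C\Delta_l^{1/2}$. By Theorem 4.1 and Chebyshev's inequality,
$$\mathbb P(|\Xi_{l,p}|\ge c/2)\ge c\Delta_l^{1/2}-C\Delta_l$$
for large $l$. The second moment of (3.2) is at least $\sum_l\mathbb E\Xi_{l,p}^2/\mathbb P_L(l)$, which proves the summability condition.

The display also shows that (3.2) is unbounded, so its variance is positive. Thus $M\ge c\epsilon^{-2}$. Fix $K>0$, and let $l$ be the least integer with $2^l>KM^2$. Summability implies $\mathbb P_L(l)/\Delta_l^{1/2}\to\infty$, and hence $M\mathbb P_L(l)\to\infty$. With probability tending to one, some replicate uses this level and costs more than $KM^2$. ∎

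**Proof of Theorem 4.2.** The upper bound follows from Lemma A.5. For any fixed $N\ge2$, the lower bound follows from Theorem 4.1, since $|\mathbb ED^{l,N}|\le C\Delta^{1/2}$ by Lemma A.5 and (A.6). It remains to treat $N$ and $l$ both above fixed thresholds.

Put $g=g_{k-1}$ and
$$\psi=\frac{g_k\{\varphi-\pi_k(\varphi)\}}{\eta_k(g_k)},\qquad \ell(u,v,w)=\tfrac12\psi(u)+\tfrac12\psi(v)-\psi(w).$$
The function $\psi\in\mathcal C_b^2$ is non-constant, because $\eta_k(\psi)=0$ and $\psi\not\equiv0$. Apply Lemma A.3(b) to $\psi$, with $O=\{\kappa_g>0\}$, to obtain $B_1,B_2,B_3$ and $c_0$. Let $\mathcal I_a=\{i:\xi_{k-1}^i\in B_a^3\}$.

*Step 1: the weights differ in each ball.* We claim that, with probability at least $5/6$,
$$\sum_{i\in\mathcal I_a}|\omega_u^i-\omega_w^i|\ge c\Delta^{1/2}\quad\text{for }a=1,2,3.\tag{A.8}$$
The weights are at most $C/N$, so (S1) gives $\mathbb E|\tilde u_{k-2}^i|\le C$. Choose $K$ large and use Lemma A.4 and Markov's inequality. With probability at least $9/10$, at least half of the inputs $\tilde\xi_{k-2}^i$ satisfy the hypotheses of Lemma A.2 for all three balls. Condition on the inputs, and form $\lfloor N/4\rfloor$ disjoint pairs from that half.

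Put $\lambda_i=g(u_{k-1}^i)/g(w_{k-1}^i)$. For a pair $(i,i')$, apply Lemma A.2 first to $i'$, and then to $i$ with $\lambda=\lambda_{i'}$. With probability at least $c$, both indices lie in $\mathcal I_a$ and $|\lambda_i-\lambda_{i'}|\ge c\Delta^{1/2}$. Different pairs are independent. By Chebyshev's inequality, at least $cN$ pairs have this property for each $a$, except with probability $C/N$.

With $\bar\lambda=\sum_jg(u_{k-1}^j)/\sum_jg(w_{k-1}^j)$, we have
$$\omega_u^i-\omega_w^i=\frac{g(w_{k-1}^i)(\lambda_i-\bar\lambda)}{\sum_jg(u_{k-1}^j)}.$$
Each such pair therefore contributes at least $c\Delta^{1/2}/N$, whatever the value of $\bar\lambda$. This proves (A.8).

*Step 2: large values of $\ell$.* Work on the event (A.8). Since $|\omega_u^i-\omega_w^i|\le r_u^i+r_w^i$, each $\mathcal I_a$ has mass at least $c\Delta^{1/2}$ under $r_u$ or under $r_w$. Hence one residual $r_s$ gives this much mass to two of the sets, say $\mathcal I_a$ and $\mathcal I_b$.

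Fix the ancestors in the other two clouds. Let $p(i)$ be the probability that $|\ell|\ge3c_0$ after the move, when the ancestor in cloud $s$ is $i$. Take $i\in\mathcal I_a$ and $i'\in\mathcal I_b$, and use the same increments for both. By Lemma A.3(b), at level $l$ or $l-1$, the two values of $\ell$ differ by at least $6c_0$ with probability at least $c_0$. So $p(i)+p(i')\ge c_0$.

It follows that $p\ge c_0/2$ on all of $\mathcal I_a$ or on all of $\mathcal I_b$. Thus $\sum_ir_s^ip(i)\ge c\Delta^{1/2}$. The residual ancestors are independent, so averaging over the other two gives
$$\mathbb P(|\ell(\xi_k^1)|\ge3c_0\mid\mathcal F_{k-1})\ge c\Delta^{1/2}.\tag{A.9}$$
On the other hand, $\mathbb E|\ell(\xi_k^1)|\le C\Delta^{1/2}$ by Lemma A.4. So, with probability at least $5/6$,
$$\mathbb P(|\ell(\xi_k^1)|\le c_0\mid\mathcal F_{k-1})\ge\tfrac12.\tag{A.10}$$

*Step 3: the variance.* Given $\mathcal F_{k-1}$, the triples $\xi_k^i$ are independent and identically distributed. Let $H(\xi)$ be the conditional mean of $D^{l,N}$ when $\xi_k^1$ is set equal to $\xi$.

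Let $a_s$ be the empirical mean of $(g_k\varphi,g_k)$ in cloud $s$, and let $a_*=(\eta_k(g_k\varphi),\eta_k(g_k))$. Then
$$D^{l,N}=\tfrac12Q(a_u)+\tfrac12Q(a_v)-Q(a_w),\qquad \nabla Q(a_*)\cdot(g_k\varphi,g_k)=\psi.$$
Changing one triple changes $a_s$ by at most $C/N$. Therefore, uniformly in $\xi$ and $\xi'$,
$$\big|N\{H(\xi)-H(\xi')\}-\{\ell(\xi)-\ell(\xi')\}\big|\le\frac CN+C\sum_s\mathbb E\big[|a_s-a_*|\mid\mathcal F_{k-1}\big].$$
By Lemma A.5 and (A.6), the right side has mean at most $C(N^{-1/2}+\Delta^{1/2})$. It is thus at most $c_0$ with probability at least $5/6$.

With probability at least $1/2$, this bound, (A.9) and (A.10) all hold. In that case $|H(\xi)-H(\xi')|\ge c_0/N$ whenever $|\ell(\xi)|\ge3c_0$ and $|\ell(\xi')|\le c_0$. Comparing two independent copies gives
$$\operatorname{Var}(H(\xi_k^1)\mid\mathcal F_{k-1})\ge c\Delta^{1/2}/N^2.$$
The centred variables $H(\xi_k^i)$ are mutually orthogonal projections of $D^{l,N}$. Hence $\operatorname{Var}(D^{l,N}\mid\mathcal F_{k-1})\ge N\operatorname{Var}(H(\xi_k^1)\mid\mathcal F_{k-1})$. Taking expectations completes the proof. ∎

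**Proof of Theorem 4.3.** Let $l\ge1$. The bias bound is Lemma A.5 with $(f_1,f_2)=(g_k\varphi,g_k)$.

For the MSE, fix $s\in\{u,v\}$. Let $a$ and $b$ be the means of $(g_k\varphi,g_k)$ over all $N_p$ particles of types $s$ and $w$. Let $\bar a$ and $\bar b$ be its integrals under $\eta_k^l$ and $\eta_k^{l-1}$, and define $e,e'$ as in (A.5). Apply Lemma A.5 with $f_2=1$ in each batch. The batches are independent, so adding the variance and the squared bias gives
$$\mathbb E|e-e'|^2\le C\sum_{q=0}^p\frac{n_q^2}{N_p^2}\frac{\chi_l}{n_q}+C\Big(\sum_{q=0}^p\frac{n_q}{N_p}\frac{\chi_l^{1/2}}{n_q}\Big)^2\le C\frac{\chi_l}{N_p}\Big(1+\frac{p^2}{N_p}\Big).$$
The same bound without $\chi_l$ holds for $\mathbb E|e'|^2$. By (A.6), $|\bar a-\bar b|^2\le C\chi_l$. Now use (A.5) and average over $s$.

For $l=0$, use the single-cloud bounds for the coarse cloud at level $1$, which is an ordinary particle filter at level $0$. ∎

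**Proof of Corollary 4.2.** When $N_p=2^pN_0$, Theorem 4.3 and (A.6) give
$$\mathbb E\Xi_{l,p}^2\le C\Delta_l/N_p\quad(p\ge1),\qquad \operatorname{Var}\Xi_{l,0}\le C\Delta_l/N_0,\qquad \mathbb E\Xi_{l,0}^2\le C\Delta_l.$$
Thus $\sum_{l,p}\mathbb E|\Xi_{l,p}|<\infty$. Telescoping in $p$ and then in $l$ gives $\sum_{l,p}\mathbb E\Xi_{l,p}=\pi_k(\varphi)$. By Fubini's theorem, the estimators in parts 1 and 3 are unbiased.

1. The second moment of (3.2) is at most $C\big(\sum_j2^{-j}/\mathbb P_L(j)\big)^2$, which is finite under (3.4).

2. The variance is at most $C(\bar L+1)\epsilon^2/\bar L$. The bias is at most
$$C\Delta_{\bar L}^{1/2}+C\epsilon^2\sum_{l\le\bar L}\Delta_l^{-1/2}\le C\epsilon.$$
The cost is at most $(\bar L+1)\bar L\epsilon^{-2}+2^{\bar L+1}$.

3. Since $q_{l,0}=1$ for $l\le\bar L$, the variance is at most
$$C\sum_{p\ge0}2^{-(1-\theta)p}\Big(\sum_{l\le\bar L}\frac{\epsilon^2}{\bar L}+\sum_{l>\bar L}\Delta_l2^{\theta(l-\bar L)}\Big)\le C\epsilon^2.$$
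The cost is at most $C\bar L\epsilon^{-2}T$, where $T=\sum_{l,p}I_{l,p}2^{p+(l-\bar L)_+}$. With $\theta'=(1+\delta)^{-1}$, subadditivity gives
$$\mathbb ET^{\theta'}\le\sum_{l,p}2^{-(\theta-\theta')(p+(l-\bar L)_+)}\le C\bar L.$$
By Markov's inequality, $T=\mathcal O(\bar L^{1+\delta})$ in probability. ∎

**Proof of Proposition 5.1.** Take $B,B'$ from Lemma A.3(a), with $O=(-1,1)^2$. Consider one move from the origin. Let $G_B$ be the event that the first coordinates of the three paths stay in $(-1,1)$ and that all three paths end in $B$. These first coordinates converge uniformly in probability to the first Brownian coordinate. By (S1), (S3) and Lemma A.1(a), both $G_B$ and $G_{B'}$ have probability at least some $p_1>0$ for large $l$.

On these events the remainder in (A.3) vanishes, and the first coordinates agree at the coarse grid times. Hence
$$u'-w'=w'-v'=(0,\mathcal A/2)^\top,\qquad \mathcal A=\sum_{i=1}^{2^{l-1}}(Z_{2i-1,1}Z_{2i,2}-Z_{2i-1,2}Z_{2i,1}).$$
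It follows that $\frac12\{g_1(u')+g_1(v')\}=g_1(w')\cosh(\mathcal A/2)$.

By the central limit theorem, $\{\cosh(\mathcal A/2)-1\}/\Delta$ converges in law to one eighth of the square of a standard Gaussian. This limit has no atoms, so the distribution functions converge uniformly. There is therefore a $c>0$ such that, for large $l$,
$$\sup_\lambda\mathbb P\big(|\cosh(\mathcal A/2)-\lambda|\le c\Delta\big)\le p_1/2.$$

Condition on triples $2,\dots,N$, and use (A.7) with the average likelihood of each pair in place of $g(u^i)$. With probability at least $c$, the first triple lies in $B^3$, the others lie in $(B')^3$, and $|\bar\omega^1-\omega_w^1|\ge c\Delta$.

On that event, $o_u+o_v-2o_w$ is bounded by $2N$ in absolute value and has conditional mean $2N(\bar\omega^1-\omega_w^1)$. It is therefore non-zero with conditional probability at least $c\Delta$. Lemma A.3(a) completes the proof. ∎
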